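# Prediction versus Work in Percept–Action Loops: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** An engine that runs on a stream of data profits from anticipating that data. Fiderer, Barth, Smith, and Briegel showed that this can fail once the engine's outputs affect its inputs. In a suitable environment, and at every memory size, no agent is optimal for any two of three objectives: prediction, action entropy, and work. Here we give a short, self-contained proof of their theorem. In their environment, the part of an action that is returned to the agent and the part that is withheld have the same statistics. One use of the subadditivity of entropy then shows that an agent's work rate never exceeds its predictive gap. The three classes of optimal agents are told apart by comparing these two numbers with $1/4$. The argument also strengthens the theorem: every work-efficient agent in this environment has a predictive gap of more than a quarter of a bit per round.

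## I. Introduction

Organisms and machines that act on their surroundings help to produce the data they later observe. To anticipate that data, they may need a record of what they did as well as of what they saw.

Such records enter the energy balance through the second law [1], which ties prediction to dissipation [2]. The connection is best understood for engines that read a prewritten tape [3], where optimal work extraction requires a predictive memory [4]. This principle has recently been extended to quantum sources and memories, still without feedback [5].

Fiderer, Barth, Smith, and Briegel [6] showed that feedback can overturn it. On a tape, the work-efficient agents are exactly those that both predict optimally and randomize their actions fully [6, Theorem 2]. Their central result [6, Theorem 3] exhibits an environment in which no agent has even two of these three properties. Their proof, the only one we know of, analyzes the work rates of the three classes separately, using Bayesian networks and the long-time behavior of finite Markov chains. This suggests two questions:

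Is there a single reason for the incompatibility? And how much predictive information must an efficient agent give up?

We answer both with one inequality. In the environment of Ref. [6], every agent satisfies

$$\text{work rate}\ \le\ \text{predictive gap}.$$

The environment, and the use of memoryless agents as benchmarks, are taken from Ref. [6]. Comparing the output of a channel with the part that it discards is a familiar device in quantum information. It is used for the erasure channel in Ref. [7] and for entropy bounds on self-complementary channels in Ref. [8]. A close classical relative is the thinning inequality of Yu and Johnson [9, Proposition 1], which for the present channel gives our Eq. (B3) without its term $p_t$. Our contribution is to observe that this device bounds work by the predictive gap, and that the whole theorem follows. No result of these papers is assumed in the proof.

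We first recall the framework (Sec. II) and the three objectives (Sec. III). We then state the results (Sec. IV), illustrate them (Sec. V), and discuss their scope (Sec. VI). The complete proof is in the Supplemental Material.

## II. Framework

The definitions in this section and the next are those of Ref. [6]. We write $X_{0:t}=(X_0,\dots,X_{t-1})$ and denote joint variables by juxtaposition. Entropies are in bits, and $h(x)=-x\log_2x-(1-x)\log_2(1-x)$ is the binary entropy.

In round $t=0,1,2,\dots$, an agent holding the memory state $M_t$ sends an action $A_t$ to an environment, which replies with a percept $S_t$. Actions and percepts share one finite alphabet.

**Definition 1.** An ***environment*** is specified by a finite set of hidden states, a distribution of the initial hidden state $Z_0$, and transition probabilities $\phi(s_t,z_{t+1}\mid a_t,z_t)$.

An ***agent model*** of memory size $d$ is specified by a set of $d$ memory states, a distribution of $(M_0,A_0)$, and transition probabilities $\theta(a_{t+1},m_{t+1}\mid s_t,m_t)$.

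Their ***percept–action loop*** is the process obtained by drawing $Z_0$ and $(M_0,A_0)$ independently and then applying $\phi$ and $\theta$ in alternation.

For a fixed environment, $\mathbb A(d)$ denotes the set of all agent models of memory size $d$.

## III. Prediction and work

Each objective is a time average,

$$\langle f_t\rangle=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}f_t .$$

**Definition 2.** The ***action entropy*** $E$, the ***predictive gap*** $G$, and the ***work rate*** $W$ of an agent model are

$$
\begin{aligned}
E&=\big\langle H(A_t\mid M_t)\big\rangle,\\
G&=\big\langle I[A_{0:t+1}S_{0:t};S_t\mid M_t]\big\rangle,\\
W&=\big\langle H(A_t\mid M_t)-H(S_t\mid M_t)\big\rangle .
\end{aligned}
\tag{1}
$$

The gap $G$ measures what the history says about the coming percept beyond what the memory says. The rate $W$ is the second-law bound on the work extracted per round, in units of $k_{\mathrm B}T\ln2$ [6]. Only the formulas (1) are used below.

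## IV. Work-efficient agent models

Each objective singles out a class of agents.

**Definition 3.** For a given environment and $d\in\mathbb N$, the ***predictive***, ***maximum-entropy-action***, and ***work-efficient*** agent models form the sets

$$
\mathbb A_{\rm pred}(d)=\operatorname*{argmin}_{\mathbb A(d)}G,\qquad
\mathbb A_{\rm mea}(d)=\operatorname*{argmax}_{\mathbb A(d)}E,\qquad
\mathbb A_{\rm eff}(d)=\operatorname*{argmax}_{\mathbb A(d)}W .
$$

The result to be proved is the following.

**Theorem 1** (Fiderer, Barth, Smith, and Briegel [6, Theorem 3]). *For some environment, $\mathbb A_{\rm pred}(d)$, $\mathbb A_{\rm mea}(d)$, and $\mathbb A_{\rm eff}(d)$ are pairwise disjoint at every memory size $d\in\mathbb N$.*

The environment of Ref. [6] has alphabet $\{0,1\}$ and a single hidden state. It answers the action $0$ with $0$ and the action $1$ with a fair bit. We write it as

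$$S_t=C_tA_t,\tag{2}$$

where $C_t$ is a fair bit independent of $M_{0:t+1}A_{0:t+1}S_{0:t}$. For this environment we prove a sharper statement.

**Theorem 2.** *In the environment (2), every agent model satisfies $W\le G$. For every $d\in\mathbb N$, the three sets of Definition 3 are nonempty, and*

- *(i) $G=0$ on $\mathbb A_{\rm pred}(d)$,*
- *(ii) $W\le\frac14\le G$ on $\mathbb A_{\rm mea}(d)$,*
- *(iii) $\frac14<W\le G$ on $\mathbb A_{\rm eff}(d)$.*

Theorem 1 follows at once: the value of $G$ separates (i) from (ii) and (iii), and the value of $W$ separates (ii) from (iii).

The proof (Sec. B of the Supplemental Material) can be pictured by regarding the action $1$ as a particle sent toward a half-silvered mirror. The percept $S_t$ records whether the particle comes back, and $S_t'=A_t-S_t$ records whether it passes through. The agent is equally uncertain about the two, and together they determine the action. Subadditivity of entropy for this pair is precisely $W\le G$.

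It is worth recording what this inequality replaces in Ref. [6, Supplemental Material, Sec. F.4].

- For predictive agents, that proof passes to a periodic limiting process and shows by contradiction, phase by phase, that $G=0$ forces $E=0$ and hence $W\le0$. A linear inequality survives time averaging, so we need no limiting process.
- For maximum-entropy actions, it combines d-separation, data processing, and the limiting process to evaluate $W$. We need only $W+G=\frac12$.
- For efficient agents, it solves the work optimization exactly and invokes a capacity formula. We test one biased coin.

The original argument also finds the exact work rates of the last two classes. These are not part of Theorem 1, and our proof does not compute them.

## V. Example

The ***coin of bias $x\in[0,1]$*** is the agent model that stays in one memory state and draws every action afresh, with $\Pr(A_t=1)=x$. Leaving the other memory states unused places it in $\mathbb A(d)$ for every $d$.

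In the environment (2), its rounds are independent, $\Pr(S_t=1)=x/2$, and $H(S_t\mid A_t)=x$. Hence

$$E=h(x),\qquad G=h(x/2)-x,\qquad W=w(x):=h(x)-h(x/2).\tag{3}$$

The bounds (i)–(iii) come from comparison with three such coins, whose rounded rates are as follows.

| bias $x$ | $E$ | $G$ | $W$ | used for |
|---|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ | (i) |
| $1/2$ | $1$ | $0.311$ | $0.189$ | (ii) |
| $1/3$ | $0.918$ | $0.317$ | $0.268$ | (iii) |

As $x\to0$, both $W$ and $G$ in Eq. (3) equal $\frac x2\log_2\frac1x+O(x)$. Thus $W\le G$ cannot be improved to $W\le cG$ with $c<1$.

## VI. Discussion and future directions

Theorem 1 concerns agents that are exactly optimal. The inequality $W\le G$ constrains all the others too: in the environment (2), an agent with predictive gap at most $\varepsilon$ has work rate at most $\varepsilon$, however large its memory. Two directions seem natural.

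- **Agents that learn.** Equation (B3) holds in each round and uses nothing about how the agent arrived at $(M_t,A_t)$. It therefore also covers update rules that change over time, and could be used to study the learning phase itself.
- **Other environments.** The inequality is not universal. If the percept is always $0$, a fair coin has $W=1$ and $G=0$. It would be interesting to characterize the environments with memory that obey $W\le cG$ for some finite $c$.

---

# Supplemental Material

## A. Background on entropy and time averages

We use the definition $I[X;Y\mid M]=H(Y\mid M)-H(Y\mid MX)$ and the following textbook facts about finite random variables [10, Chapter 2].

- The chain rule: $H(XY\mid M)=H(X\mid M)+H(Y\mid MX)$.
- Conditioning does not increase entropy. In particular, $I[X;Y\mid M]\ge0$, and entropy is subadditive: $H(XY\mid M)\le H(X\mid M)+H(Y\mid M)$.
- The function $h$ is continuous and concave on $[0,1]$, and it takes its maximum $1$ only at $\frac12$.

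The statement of Theorem 1 presupposes that the limits in Eq. (1) exist, but the proof relies on no theorem to that effect. For each agent, the three averages are bounded, so they converge along some common subsequence of horizons $n$. Reading $\langle\cdot\rangle$ as the limit along that subsequence leaves every existing limit unchanged and every line below valid.

## B. Efficient agent models

**Theorem 2** (restated). *In the environment $S_t=C_tA_t$, every agent model satisfies $W\le G$. For every $d\in\mathbb N$, the three sets of Definition 3 are nonempty, with (i) $G=0$ on $\mathbb A_{\rm pred}(d)$, (ii) $W\le\frac14\le G$ on $\mathbb A_{\rm mea}(d)$, and (iii) $\frac14<W\le G$ on $\mathbb A_{\rm eff}(d)$.*

*Proof.* Take any agent model and let $p_t=\Pr(A_t=1)$. Whatever the memory state and the earlier history, $S_t$ is $0$ when $A_t=0$ and is a fair bit when $A_t=1$. Hence

$$H(S_t\mid M_tA_{0:t+1}S_{0:t})=H(S_t\mid M_tA_t)=p_t.\tag{B1}$$

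The summand of $G$ is therefore $H(S_t\mid M_t)-p_t$. Adding the summand of $W$ and averaging shows that $P=\langle p_t\rangle$ exists and that

$$W+G=E-P.\tag{B2}$$

Now let $S_t'=A_t-S_t=(1-C_t)A_t$. Replacing $C_t$ by $1-C_t$ preserves the distribution of $(M_t,A_t,C_t)$, so $H(S_t'\mid M_t)=H(S_t\mid M_t)$. The pairs $(A_t,S_t)$ and $(S_t,S_t')$ determine each other. By Eq. (B1), the chain rule, and subadditivity,

$$H(A_t\mid M_t)+p_t=H(A_tS_t\mid M_t)=H(S_tS_t'\mid M_t)\le2H(S_t\mid M_t).\tag{B3}$$

Equivalently, $H(A_t\mid M_t)-H(S_t\mid M_t)\le H(S_t\mid M_t)-p_t$. Averaging gives $W\le G$.

Next fix $d$ and compare with the coins of Eq. (3), all of which lie in $\mathbb A(d)$.

(i) Always $G\ge0$, and the coin of bias $0$ has $G=0$. So $\mathbb A_{\rm pred}(d)$ is nonempty and its members have $G=0$.

(ii) Always $E\le1$, and the fair coin has $E=1$. So $\mathbb A_{\rm mea}(d)$ is nonempty, and by concavity its members satisfy

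$$1=E\le\langle h(p_t)\rangle\le h(P).$$

(The middle average exists because $H(A_t\mid M_t)\le h(p_t)\le1$.) This forces $P=\frac12$, so $W+G=\frac12$ by Eq. (B2). Since $W\le G$, we get $W\le\frac14\le G$.

(iii) A member of $\mathbb A_{\rm eff}(d)$ does at least as well as the coin of bias $\frac13$. Therefore

$$G\ge W\ge h\big(\tfrac13\big)-h\big(\tfrac16\big)=\tfrac16\log_2\tfrac{3125}{1024}>\tfrac16\log_23>\tfrac14,$$

where the last step is $3^2>2^3$.

This already proves Theorem 1. To see that $\mathbb A_{\rm eff}(d)$ is also nonempty, let $X_t=\Pr(A_t=1\mid M_t)$ for an arbitrary agent model. Then $\Pr(S_t=1\mid M_t)=X_t/2$, so

$$W=\langle\mathbb E\,w(X_t)\rangle\le\max_{x\in[0,1]}w(x).$$

A coin whose bias maximizes the continuous function $w$ attains this bound. $\square$
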